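\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\tH}{\widetilde H}
\newcommand{\hH}{\widehat H}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of a limit theorem for a class of martingale arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang (2026) considers martingales whose volatility depends on both a nonstationary and a stationary variable, and obtains as their limit an It\^o integral plus a conditionally Gaussian term. We derive this limit from the scalar martingale central limit theorem with constant variance, by a single approximation. The proof needs no random time change, no functional martingale limit theorem and no theorem on weak convergence of stochastic integrals. The hypotheses printed in the original statement are insufficient in three respects. We state the conditions on which the original proof tacitly relies, in weaker form, and show by examples that they cannot be omitted.
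\end{abstract}

\section{Introduction}

Consider martingale differences $\{\ep_{nj},\F_{nj}\}$ with unit conditional variances, together with $\F_{n,j-1}$-measurable variables $x_{nj}$ and $u_{nj}$. Suppose that the $u_{nj}$ obey a law of large numbers, and that $(n^{-1/2}\sum_{j\le nt}\ep_{nj},\,x_{n,[nt]})$ converges weakly to $(B_t,X_t)$, with $B$ a Brownian motion and $X$ continuous. Our subject is the limit law of
\[
S_n=\frac1{\sqrt n}\sum_{j=1}^n H(x_{nj},u_{nj})\,\ep_{nj}.
\]

Neither of the two classical tools applies directly. The integrand oscillates too fast for the theory of \citet{KP}. The conditional variance $V_n^2=n^{-1}\sum_{j\le n}H^2(x_{nj},u_{nj})$ converges only in distribution, whereas the central limit theorems in \citet{HH} ask for convergence in probability. \citet{W14} and \citet{RV} allow convergence in distribution when the martingale is asymptotically orthogonal to the noise that drives $X$. Related limits without this orthogonality appear in \citet{Ja}, in the setting of stable convergence, and in \citet{CH}, for threshold autoregressions.

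The general result is Theorem 2.1 of \citet{W26}, and the proof given there is the only one we know. It truncates $H$, splits $S_n$ into two martingales and establishes a uniform averaging lemma. It then prolongs the second martingale by Gaussian variables, runs it on a random clock and applies a functional limit theorem. Finally it treats the first martingale by the Kurtz--Protter theory, inverts the clock and removes the truncation. One could instead appeal to \citet[Theorem 2.1]{RV} for the second martingale. That theorem itself rests on a time change, and the averaging lemma and the Kurtz--Protter step would remain.

This paper gives a shorter route. We first freeze $x_{nj}$ on each of $k$ time intervals and round it to a finite set. The law of large numbers is then needed at finitely many points only, so no averaging lemma is required. At each of these points we centre $H$ and divide by its standard deviation, which makes the limiting variance \emph{constant}. The frozen sum becomes a function of finitely many variables, whose joint limit follows from the scalar central limit theorem of \citet{Mc}. That limit is a Riemann sum for the desired one.

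The separate devices are old. Freezing a slow variable goes back to \citet{Kh}, and block approximations are standard for sums of the present kind \citep{CW,KP,Ha}. Dividing by the volatility, with a substitute noise where it vanishes, imitates the representation of a martingale as a Brownian integral in \citet{Do}. The centring of $H$ is taken from \citet{W26}. Our contribution is the observation that, used in this order, these devices make the rest of the machinery unnecessary.

The theorem is false under the literal hypotheses of \citet{W26}, so every proof must amend them. Section 2 states the theorem with its full conclusion and accounts for each amendment. Section 3 checks that the amendments cost nothing in a cointegrating regression. The proofs are in Section 4.

We write $\E_{j-1}=\E(\,\cdot\mid\F_{n,j-1})$ and call an array predictable if its $(n,j)$ entry is $\F_{n,j-1}$-measurable. The Euclidean norm is $|\cdot|$, and $\|a_j\|_n=(n^{-1}\sum_{j\le n}a_j^2)^{1/2}$. The symbols $\to_P$, $\to_D$ and $\Rightarrow$ stand for convergence in probability, convergence in distribution and weak convergence in Skorohod space. The letter $C$ is a generic constant. The functions $H$, $\tH$ and $\hH$ below are Borel and $P$ is complete, so the suprema we use are measurable.

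\section{Main results}

Let $\{\ep_{nj},\F_{nj}\}_{j,n\ge1}$ be a martingale difference array with $\E_{j-1}\ep_{nj}^2=1$. Let $x_{nj}\in\R^{d_1}$ and $u_{nj}\in\R^{d_2}$ be predictable, where $d_2=\infty$ is allowed. Put $X_n(t)=x_{n,[nt]}$, with $x_{n0}=x_{n1}$. For a real function $H$, define
\[
g_A(y)=\sup_{|x|\le A}|H(x,y)|,\qquad
\omega_\delta(x,y)=\sup_{|x'-x|\le\delta}|H(x',y)-H(x,y)|.
\]

\begin{assump}\label{a1}
For some $d\ge0$ there are $\R^d$-valued martingale differences $\{\eta_{nj},\F_{nj}\}$ with $\E_{j-1}(\ep_{nj}\eta_{nj})=0$ such that, with $w_{nj}=n^{-1/2}(\ep_{nj},\eta_{nj})$ and $W_n(t)=\sum_{j\le nt}w_{nj}$,
\[
(W_n,X_n)\Rightarrow(W,X)\quad\text{on }D_{\R^{1+d+d_1}}[0,\infty).
\]
Here $W=(B,B_1)$ is a standard Brownian motion in $\R^{1+d}$, and $X$ is continuous and adapted to the filtration of $W$.
\end{assump}

\begin{assump}\label{a2}
The family $\{g_A^2(u_{nj})\}_{n,j\ge1}$ is uniformly integrable for every $A>0$.
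\end{assump}

\begin{assump}\label{a3}
There are functions $\tH$ and $\hH\ge0$ such that, for every fixed $x$ and $t\in[0,1]$,
\begin{equation}\label{lln}
\frac1n\sum_{j\le nt}H(x,u_{nj})\to_P t\,\tH(x),\qquad
\frac1n\sum_{j\le nt}H^2(x,u_{nj})\to_P t\,\hH^2(x).
\end{equation}
\end{assump}

\begin{assump}\label{a4}
(a) Almost surely, $\tH$ and $\hH$ are continuous at the point $X_t$ for almost every $t\in[0,1]$. Moreover, for every $\alpha>0$,
\begin{equation}\label{cont}
\lim_{\delta\to0}\limsup_{n\to\infty}P\big(\|\omega_\delta(x_{nj},u_{nj})\|_n>\alpha\big)=0.
\end{equation}
(b) $\sup_n n^{-1}\sum_{j\le n}\E|\eta_{nj}|^2<\infty$.
\end{assump}

\begin{thm}\label{main}
Under Assumptions \ref{a1}--\ref{a4},
\begin{equation}\label{lim}
S_n\to_D S:=\int_0^1\tH(X_t)\,dB_t+\sigma(X)\,\mathcal N,
\end{equation}
where $\sigma^2(X)=\int_0^1[\hH^2(X_t)-\tH^2(X_t)]\,dt$ and $\mathcal N$ is standard normal and independent of $(W,X)$. More precisely, with the processes restricted to $[0,1]$,
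\begin{equation}\label{joint}
(W_n,X_n,V_n^2,S_n)\Rightarrow\Big(W,\,X,\,\int_0^1\hH^2(X_t)\,dt,\,S\Big).
\end{equation}
\end{thm}

\begin{rem}\label{r1}
The conclusions \eqref{lim} and \eqref{joint} correspond to (2.4) and (2.5) of \citet{W26}, and Assumptions \ref{a1} and \ref{a2} are Assumptions 2.1 and 2.2(b) there. The other hypotheses compare as follows.

(i) Wang assumes that the averages of $H(x,u_{nj})$ and $H^2(x,u_{nj})$ over the blocks $km<j\le(k+1)m$ converge in $L^1$, uniformly in $k$, where $m\to\infty$ and $m/n\to0$. The printed range is $m\le k\le n-m$, but the proof uses $0\le k<n/m$. With the latter range, adding up the blocks gives \eqref{lln}, since the $o(n)$ terms left over are bounded in $L^1$. The same holds for the printed range if $m^2/n\to0$.

(ii) Assumption \ref{a4}(a) takes the place of Wang's piecewise continuity in $x$. Wang's proof is written for continuous $H$, $\tH$ and $\hH$. After cutting $H$ off outside $|x|\le N$, it uses, in the proof of Lemma 4.2 there, that for every $\gamma>0$ some $\delta>0$ satisfies
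\[
\omega_\delta(x,y)\le\gamma\,g_N(y)\quad\text{for all }x,y.
\]
This does not follow from continuity. It implies \eqref{cont}, because $\max_{j\le n}|x_{nj}|=O_P(1)$ and $\E\|g_N(u_{nj})\|_n^2\le C$.

(iii) Wang puts no moment bound on $\eta_{nj}$, but applies a martingale limit theorem to an array containing it, in the proof of Lemma 4.3 there. Assumption \ref{a4}(b) is void if $d=0$ and holds if the $\eta_{nj}$ have bounded variances. It can be replaced by the condition that $n^{-1}\sum_{j\le n}\E_{j-1}|\eta_{nj}|^2\le C$ with probability tending to one, which is weaker than the usual convergence of conditional variances to a constant. To see this, set $\eta_{nj}=0$ for those $j\le n$ at which the running sum exceeds $C$.
\end{rem}

\begin{rem}\label{r2}
None of the three amendments can be dropped. Each example below satisfies the printed hypotheses of \citet{W26} and the other two amendments, and yet \eqref{lim} fails. Let $\ep_{nj}=\ep_j$ be independent symmetric signs. In (i) and (ii), let $\eta_{nj}$ be an independent copy of this sequence.

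(i) Take $x_{nj}=0$, $u_{nj}=I(j\le n)$, $H(x,y)=y$ and $m=\lceil\sqrt n\rceil$. All blocks with $k\ge m$ lie beyond $n$, so the printed block condition holds with $\tH=\hH=0$. Thus $S=0$, whereas $S_n\to_D N(0,1)$.

(ii) Take $x_{nj}=1/n$, $u_{nj}=n$ and the smooth bounded function $H(x,y)=2xy/(1+x^2y^2)$. Since $H(x,n)\to0$ for every $x$, we have $S=0$. But $H(x_{nj},u_{nj})=1$, so $S_n\to_D N(0,1)$. The choice $H(x,y)=I(x>0)$ gives the same $S$ and $S_n$.

(iii) Let $\beta_{nj}$ be independent Bernoulli variables with mean $n^{-2}$, independent of the signs. Take $H(x,y)=xy$ and
\[
\eta_{nj}=(-1)^j\ep_j(1-n^2\beta_{nj}),\qquad
x_{nj}=\frac1{\sqrt n}\sum_{i<j}(-1)^i\ep_i,\qquad u_{nj}=(-1)^j .
\]
In the natural filtration, $\E_{j-1}\eta_{nj}=\E_{j-1}(\ep_j\eta_{nj})=0$. With probability at least $1-T/n$ we have $\eta_{nj}=(-1)^j\ep_j$ for all $j\le nT$. Donsker's theorem, applied to the even and the odd signs, gives Assumption \ref{a1} with $X=B_1$. Here $\tH=0$ and $\hH(x)=|x|$, so $S=(\int_0^1X_t^2dt)^{1/2}\mathcal N$ is unbounded below. But $S_n=(x_{n,n+1}^2-1)/2\ge-1/2$.
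\end{rem}

The next result is not used in the proof of Theorem \ref{main}. It shows that Assumption \ref{a4}(a) is automatic in the usual situations. These include piecewise continuous $H$, for which \citet{W26} omits the details.

\begin{prop}\label{p1}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $\Gamma\subset\R^{d_1}$ be a closed set, possibly empty, with $\int_0^1I(X_t\in\Gamma)\,dt=0$ a.s. Then Assumption \ref{a4}(a) holds if either
\begin{itemize}
\item[(i)] $H(\cdot,y)$ is continuous off $\Gamma$ for every $y$, and the $u_{nj}$ have a common law; or
\item[(ii)] $H$ is continuous on $\Gamma^c\times\R^{d_2}$, and the family $\{u_{nj}\}$ is tight.
\end{itemize}
\end{prop}

Case (i) and the ergodic theorem give the following form of Theorem \ref{main}.

\begin{cor}\label{c1}
Let Assumptions \ref{a1} and \ref{a4}(b) hold, and let $u_{nj}=u_j$ be stationary and ergodic with $\E g_A^2(u_1)<\infty$ for all $A$. Suppose that every $H(\cdot,y)$ is continuous off a fixed set $\Gamma$ as above. Then \eqref{lim} and \eqref{joint} hold with $\tH(x)=\E H(x,u_1)$ and $\hH^2(x)=\E H^2(x,u_1)$.
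\end{cor}

\section{A regression application}

\citet{W26} applies the theorem to the least squares score in a nonlinear regression on an integrated variable and its lagged differences. We check our assumptions for this score in the short memory case. The rest of the regression theory is not revisited.

Let $\lambda_i=(\ep_{i-1},\nu_i)$, $i\in\mathbb Z$, be i.i.d.\ with zero means, unit variances and correlation $\rho$. The regressor is $x_j=\xi_1+\dots+\xi_j$, where $\xi_i=\sum_{r\ge0}\phi_r\nu_{i-r}$, $\sum|\phi_r|<\infty$ and $\phi=\sum\phi_r\ne0$. The errors are $\sigma_j\ep_j$, where $\sigma_j$ is a fixed measurable function of $(\lambda_j,\lambda_{j-1},\dots)$. The leading term of the normalized score has the form
\[
S_n=\frac1{\sqrt n}\sum_{j=1}^n h\big(x_j/\sqrt n,\ \xi_j,\dots,\xi_{j-p}\big)\,\sigma_j\ep_j .
\]
Suppose that $h$ is continuous in its first argument off a fixed finite set $\Gamma$. Suppose also that $Z(x)=h(x,\xi_0,\dots,\xi_{-p})\sigma_0$ satisfies $\E\sup_{|x|\le A}Z^2(x)<\infty$ for all $A$.

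Let $\F_{nj}$ be generated by $\lambda_i$, $i\le j+1$. Take $\eta_{nj}=(\nu_{j+1}-\rho\ep_j)/\sqrt{1-\rho^2}$, or $d=0$ if $|\rho|=1$. Then Assumption \ref{a4}(b) holds. Next,
\[
x_j-\phi\sum_{i=1}^j\nu_{i+1}=\sum_{r\ge0}\phi_r\sum_{i=1}^j(\nu_{i-r}-\nu_{i+1}).
\]
The maximal modulus of the inner sum over $j\le n$ has $L^2$ norm at most $4\sqrt n$, by Doob's inequality. For fixed $r$ this norm is $o(\sqrt n)$, because the sum telescopes. Dominated convergence and Donsker's theorem now give Assumption \ref{a1}, with $x_{nj}=x_j/\sqrt n$ and $X=\phi(\rho B+\sqrt{1-\rho^2}B_1)$. This process spends no time in $\Gamma$. Finally, $u_j=(\xi_j,\dots,\xi_{j-p},\sigma_j)$ is predictable, stationary and ergodic. Corollary \ref{c1} therefore yields \eqref{joint}, with $\tH(x)=\E Z(x)$ and $\hH^2(x)=\E Z^2(x)$.

\section{Proofs}

All processes are now restricted to $[0,1]$, and sums and maxima in $j$ run over $j\le n$ unless indicated otherwise. Besides elementary facts on weak convergence and the It\^o integral, we use two published results.

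\begin{itemize}
\item[\bf M.] \citep[Theorem 2.3]{Mc} Suppose that martingale differences $Y_{nj}$ satisfy $\sup_n\E\max_jY_{nj}^2<\infty$, $\max_j|Y_{nj}|\to_P0$ and $\sum_jY_{nj}^2\to_P\tau^2$, a positive constant. Then $\sum_jY_{nj}\to_D N(0,\tau^2)$.
\item[\bf B.] \citep[Theorem 3.2]{Bi} In a separable metric space, suppose that $Y_n^{(k)}\to_D Y^{(k)}$ for each $k$, that $Y^{(k)}\to_D Y$, and that the distance from $Y_n^{(k)}$ to $Y_n$ is negligible. Then $Y_n\to_D Y$.
\end{itemize}
Here $R_{nk}$ is called \emph{negligible} if $\lim_k\limsup_nP(|R_{nk}|>\alpha)=0$ for every $\alpha>0$. Since $W$ and $X$ are continuous,
\begin{equation}\label{mod}
\sup_{|t-t'|\le1/k}\big(|W_n(t)-W_n(t')|+|X_n(t)-X_n(t')|\big)\quad\text{is negligible.}
\end{equation}
In particular $\max_j|w_{nj}|\to_P0$. Also, for predictable $a_j$,
\begin{equation}\label{cheb}
P\Big(\Big|\frac1{\sqrt n}\sum_ja_j\ep_{nj}\Big|>\alpha\Big)\le\frac{\delta^2}{\alpha^2}+P(\|a_j\|_n>\delta).
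\end{equation}
This case of Lenglart's inequality is Chebyshev's inequality with $a_jI(\sum_{i\le j}a_i^2\le n\delta^2)$ in place of $a_j$.

\subsection{Proof of Theorem \ref{main}}

For $k\ge1$ and $1\le l\le k$, let $J_l=\{j:(l-1)/k<j/n\le l/k\}$. We need one lemma, in which all limiting variances are constant. It is deduced from {\bf M} in Subsection \ref{s2}.

\begin{lem}\label{clt}
Let Assumptions \ref{a1} and \ref{a4}(b) hold. Let $c_{nj}$ be predictable, with uniformly integrable squares, and suppose that for all $t\in[0,1]$,
\begin{equation}\label{std}
\frac1n\sum_{j\le nt}c_{nj}\to_P0,\qquad \frac1n\sum_{j\le nt}(c_{nj}^2-1)\to_P0.
\end{equation}
Fix $k$ and put $G_{nl}=n^{-1/2}\sum_{j\in J_l}c_{nj}\ep_{nj}$. Then
\[
\big(W_n,X_n,(G_{nl})_{l\le k}\big)\Rightarrow\big(W,X,(B'_{l/k}-B'_{(l-1)/k})_{l\le k}\big),
\]
where $B'$ is a standard Brownian motion independent of $(W,X)$.
\end{lem}

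By \eqref{lln}, the Cauchy--Schwarz inequality and Fatou's lemma,
$\tH^2(x)\le\hH^2(x)\le\sup_{n,j}\E g_A^2(u_{nj})$ for $|x|\le A$. Hence $\tH$, $\hH$ and $s=(\hH^2-\tH^2)^{1/2}$ are real and locally bounded.

\medskip\noindent\emph{Step 1: freezing.}
For each $k$, choose a map $q_k$ from $\R^{d_1}$ to a finite set $\Lambda_k\subset\R^{d_1}$ that satisfies $|q_k(x)-x|\le1/k$ for $|x|\le k$ and is a.s.\ continuous at each $X_{l/k}$, $0\le l<k$. It suffices to round each coordinate, using finitely many cut points that are not atoms of any coordinate of these vectors. Put
\[
z_{nl}=q_k\big(X_n((l-1)/k)\big),\qquad h_{nj}=H(z_{nl},u_{nj})\quad(j\in J_l).
\]
The $h_{nj}$ are predictable. Let $S_n^{(k)}=n^{-1/2}\sum_jh_{nj}\ep_{nj}$ and $V_n^{(k)}=\|h_{nj}\|_n$.

The quantity $\max_l\max_{j\in J_l}|x_{nj}-z_{nl}|$ is negligible, by \eqref{mod} and $\sup_t|X_n(t)|=O_P(1)$. When it is at most $\delta$,
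\[
\|H(x_{nj},u_{nj})-h_{nj}\|_n\le\|\omega_\delta(x_{nj},u_{nj})\|_n .
\]
So the left side is negligible, by \eqref{cont}. From \eqref{cheb} and the triangle inequality we conclude that
\begin{equation}\label{neg}
S_n-S_n^{(k)}\quad\text{and}\quad V_n-V_n^{(k)}\quad\text{are negligible.}
\end{equation}

\medskip\noindent\emph{Step 2: $n\to\infty$ with $k$ fixed.}
For $z\in\Lambda_k$, define
\[
c_{nj}(z)=\begin{cases}[H(z,u_{nj})-\tH(z)]/s(z),&s(z)>0,\\ (-1)^j,&s(z)=0,\end{cases}
\]
and write $H(z,u_{nj})=\tH(z)+s(z)c_{nj}(z)+r_{nj}(z)$. By \eqref{lln}, each array $c_{nj}(z)$ satisfies \eqref{std}. Also $\|r_{nj}(z)\|_n\to_P0$, since $r_{nj}(z)$ vanishes if $s(z)>0$, and otherwise $\|r_{nj}(z)\|_n^2\to_Ps^2(z)=0$.

Put $c_{nj}=c_{nj}(z_{nl})$ and $r_{nj}=r_{nj}(z_{nl})$ for $j\in J_l$. These predictable arrays inherit the same properties, because $\Lambda_k$ is finite. Indeed,
\[
\Big|\frac1n\sum_{j\le nt}c_{nj}\Big|\le\sum_{l\le k}\sum_{z\in\Lambda_k}\Big|\frac1n\sum_{j\in J_l,\,j\le nt}c_{nj}(z)\Big|\to_P0,
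\]
and likewise for $c_{nj}^2-1$ and $r_{nj}^2$. The $c_{nj}^2\le\sum_zc_{nj}^2(z)$ are uniformly integrable by Assumption \ref{a2}, so Lemma \ref{clt} applies. Using \eqref{cheb} for $r_{nj}$, and \eqref{lln} at the points of $\Lambda_k$, we get
\begin{align*}
S_n^{(k)}&=\sum_{l\le k}\Big[\tH(z_{nl})\,\frac1{\sqrt n}\sum_{j\in J_l}\ep_{nj}+s(z_{nl})\,G_{nl}\Big]+o_P(1),\\
(V_n^{(k)})^2&=\frac1k\sum_{l\le k}\hH^2(z_{nl})+o_P(1).
\end{align*}
Let $X_t^{(k)}=q_k(X_{(l-1)/k})$ for $(l-1)/k<t\le l/k$. Every function on $\Lambda_k$ is continuous, so Lemma \ref{clt} and the continuous mapping theorem give
$(W_n,X_n,V_n^{(k)},S_n^{(k)})\Rightarrow(W,X,V^{(k)},S^{(k)})$, where
\[
V^{(k)}=\Big(\int_0^1\hH^2(X^{(k)}_t)\,dt\Big)^{1/2},\qquad
S^{(k)}=\int_0^1\tH(X_t^{(k)})\,dB_t+\int_0^1s(X_t^{(k)})\,dB'_t .
\]

\medskip\noindent\emph{Step 3: $k\to\infty$.}
Almost surely, $X^{(k)}\to X$ uniformly on $(0,1]$. By Assumption \ref{a4}(a) and bounded convergence, $\varphi(X^{(k)})\to\varphi(X)$ in $L^2[0,1]$ a.s., for $\varphi=\tH,\hH,s$. Hence $(V^{(k)})^2\to\int_0^1\hH^2(X_t)\,dt$ a.s., and
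\[
S^{(k)}\to_P\int_0^1\tH(X_t)\,dB_t+\int_0^1s(X_t)\,dB_t' .
\]
Given $(W,X)$, the last integral is $N(0,\sigma^2(X))$. It can therefore be replaced by $\sigma(X)\mathcal N$ without changing the joint law. Now \eqref{neg} and {\bf B} give \eqref{joint}, and with it \eqref{lim}. \hfill$\Box$

\subsection{Proof of Lemma \ref{clt}}\label{s2}

Let $a:(0,1]\to\R$ and $f=(f_0,\dots,f_d):(0,1]\to\R^{1+d}$ be nonrandom left-continuous step functions, not both zero. Put
\[
y_j=n^{-1/2}a(j/n)\,c_{nj}\ep_{nj},\qquad v_j=f(j/n)\cdot w_{nj}.
\]
It suffices to prove that
\begin{equation}\label{cw}
\sum_j(y_j+v_j)\to_D N\Big(0,\int_0^1(a^2+|f|^2)\,dt\Big).
\end{equation}
Indeed, $(W_n,X_n,(G_{nl})_l)$ is tight. By \eqref{cw} and the Cram\'er--Wold device, in any subsequential limit $(W,X,G)$ the $G_l$ are i.i.d.\ $N(0,1/k)$ and independent of $W$. They are then independent of $(W,X)$, because $X$ is a.s.\ a function of $W$.

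We have $\sum_j\E(y_j^2+v_j^2)\le C$, by Assumption \ref{a4}(b). Three estimates give the other conditions of {\bf M}. The first is a known fact on quadratic variation \citep[Section VI.6]{JS}, which we prove for completeness.

\medskip\noindent(i) \emph{$\sum_jv_j^2\to_P\int_0^1|f|^2dt$.}
By additivity, we may assume that $f$ is constant on one interval and zero elsewhere. Cut this interval into $p$ equal parts. Let $T_1,\dots,T_p$ be the sums of the $v_j$ over the parts, and let $U_j$ be the sum of those $v_i$, $i<j$, that belong to the same part as $v_j$. Then
\[
\sum_jv_j^2=\sum_{r\le p}T_r^2-2\sum_jU_jv_j .
\]
As $n\to\infty$, $\sum_rT_r^2\to_D(\chi_p^2/p)\int_0^1|f|^2dt$. Chebyshev's inequality for $\sum_jU_jI(|U_j|\le\delta)v_j$ gives
\[
P\Big(\Big|\sum_jU_jv_j\Big|>\alpha\Big)\le C\delta^2/\alpha^2+P\big(\max_j|U_j|>\delta\big).
\]
Let $n\to\infty$, then $p\to\infty$ using \eqref{mod} and $\chi^2_p/p\to_P1$, and then $\delta\to0$.

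\medskip\noindent(ii) \emph{$L_n(\delta):=\sum_j\E[y_j^2I(|y_j|>\delta)]\to0$ for every $\delta>0$.}
By scaling, assume that $|a|\le1$. The variable $Q_n=\|\ep_{nj}\|_n^2$ has mean one, and $Q_n\to_P1$ by (i). Hence $\E|Q_n-1|=2\E(1-Q_n)^+\to0$. For every $K>0$,
\[
L_n(\delta)\le\sup_{n,j}\E\big[c_{nj}^2I(|c_{nj}|>K)\big]+K^2\,\E\big[Q_nI(\max_j|w_{nj}|>\delta/K)\big].
\]
Let $n\to\infty$ and then $K\to\infty$.

\medskip\noindent(iii) \emph{$\sum_j\zeta_j\to_P\int_0^1a^2dt$, where $\zeta_j=y_j(y_j+2v_j)$.}
Since $\E_{j-1}(\ep_{nj}\eta_{nj})=0$, \eqref{std} gives
\[
\sum_j\E_{j-1}\zeta_j=\frac1n\sum_j\big[a^2(j/n)\,c_{nj}^2+2a(j/n)f_0(j/n)\,c_{nj}\big]\to_P\int_0^1a^2dt .
\]
Split $\zeta_j$ into its parts on $\{|y_j|\le\delta\}$ and $\{|y_j|>\delta\}$. Orthogonality of martingale differences for the first part, and the Cauchy--Schwarz inequality for the second, give
\[
\E\Big|\sum_j(\zeta_j-\E_{j-1}\zeta_j)\Big|\le\big(\delta+2L_n(\delta)^{1/2}\big)\Big(\sum_j\E(y_j+2v_j)^2\Big)^{1/2}.
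\]
The right side tends to zero as $n\to\infty$ and then $\delta\to0$.

\medskip
Since $(y_j+v_j)^2=v_j^2+\zeta_j$, (i) and (iii) show that $\sum_j(y_j+v_j)^2\to_P\int_0^1(a^2+|f|^2)dt$. By (ii) and $\max_j|w_{nj}|\to_P0$, we have $\max_j|y_j+v_j|\to_P0$. So {\bf M} gives \eqref{cw}. \hfill$\Box$

\begin{rem}
Suppose that the bound in Assumption \ref{a4}(b) holds for sums over $j\le nT$, for every $T$. Then $f$ may be any step function of bounded support in $(0,\infty)$, and the same proof gives \eqref{joint} on $[0,\infty)$.
\end{rem}

\subsection{Proof of Proposition \ref{p1}}

Fix $A,\gamma>0$, and let $K$ be the compact set $\{x:|x|\le A,\ \mathrm{dist}(x,\Gamma)\ge\gamma\}$. For $\delta\le1$, put $\bar\omega_\delta(y)=\sup_{x\in K}\omega_\delta(x,y)\le2g_{A+1}(y)$. As $\delta\to0$, uniform continuity gives $\bar\omega_\delta(y)\to0$. This holds for every $y$ in case (i), and uniformly on compact sets in case (ii). In both cases Assumption \ref{a2} gives
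\[
e(\delta):=\sup_{n,j}\E\,\bar\omega_\delta^2(u_{nj})\to0 .
\]
Let $x\in K$ and $|x'-x|\le\delta$. By \eqref{lln}, the triangle inequality and Fatou's lemma, both $|\tH(x')-\tH(x)|$ and $|\hH(x')-\hH(x)|$ are at most $e(\delta)^{1/2}$. As $A$ and $\gamma$ are arbitrary, $\tH$ and $\hH$ are continuous off $\Gamma$. This is the first half of Assumption \ref{a4}(a).

For a path $Y$, let $\pi_\gamma(Y)=\int_0^1I(\mathrm{dist}(Y_t,\Gamma)\le\gamma)\,dt$. On the event $\{\max_j|x_{nj}|\le A\}$ we have, for every $M>0$,
\begin{align*}
\|\omega_\delta(x_{nj},u_{nj})\|_n^2\le{}&\|\bar\omega_\delta(u_{nj})\|_n^2+4M^2\big(\pi_\gamma(X_n)+1/n\big)\\
&+4\big\|g_{A+1}(u_{nj})\,I(g_{A+1}(u_{nj})>M)\big\|_n^2 .
\end{align*}
The functional $\pi_\gamma$ is upper semicontinuous, so $\limsup_nP(\pi_\gamma(X_n)\ge\alpha)\le P(\pi_\gamma(X)\ge\alpha)$ for every $\alpha>0$. The latter probability tends to zero with $\gamma$, because $\Gamma$ is closed and $X$ spends no time in it. Letting $n\to\infty$, $\delta\to0$, $\gamma\to0$, $M\to\infty$ and $A\to\infty$, in this order, proves \eqref{cont}. \hfill$\Box$

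\end{document}
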